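# A short proof of strong consistency for jump point estimation in random design regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohler and Krzyżak (2013) estimate the size and the location of the largest jump of a regression function by comparing left and right local averages. Their consistency theorem allows any design whose support is a compact interval and requires only $\mathbf{E}\{|Y|\log_+|Y|\}<\infty$. A short proof is given, based on one application of Hoeffding's inequality and on the fact that an average lies between its smallest and its largest term. The original statement needs a correction for certain atoms of the design at discontinuities. The proof covers these cases too and identifies the limit, with no added assumption. It applies to every regression function with finite one-sided limits.

*AMS classification:* Primary 62G08; secondary 62G20.

*Key words and phrases:* Hoeffding's inequality, jump point, local averaging, strong consistency.

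## 1 Introduction

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a pair $(X,Y)$ of real random variables, where $Y$ is integrable and the distribution $\mu$ of $X$ has support $[a,b]$, $a<b$. Suppose that the regression function $m(x)=\mathbf{E}\{Y|X=x\}$ has a finite left limit $m^-(z)$ at each $z\in(a,b]$ and a finite right limit $m^+(z)$ at each $z\in[a,b)$. Put

$$\Delta(z)=|m^+(z)-m^-(z)|\quad(a<z<b),\qquad \Delta=\sup_{z\in(a,b)}\Delta(z).$$

The task is to recover from the first $n$ observations the number $\Delta$ and a point $z^*\in(a,b)$ with $\Delta(z^*)=\Delta$.

Jump points have been estimated both for fixed designs (cf., e.g., Wu and Chu (1993)) and for random designs (cf., e.g., Gijbels, Hall and Kneip (1999)). Kohler and Krzyżak (2013) introduced an estimate which needs no design density, because its bandwidth grows until each of the two windows holds at least $n/\log n$ observations. Their Theorem 1 asserts strong consistency for $\Delta$ and, if $z^*$ is unique, for $z^*$. Their proof, the only one we know, builds on Kohler, Krzyżak and Walk (2011) and Hertel and Kohler (2013). It compares each local average with a ratio of two expectations. Numerators and denominators are controlled by two uniform inequalities from Vapnik–Chervonenkis theory, and size and location are then treated by separate arguments.

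In this article we compare the average of the $Y_i$ in a window with the average of the $m(X_i)$ in the same window. The two have the same denominator, so only a sum of residuals has to be bounded. No ratio of expectations and no Vapnik–Chervonenkis inequality is needed. The remainder of the proof is deterministic. Two averages of values of $m$ near a point differ by at most the oscillation of $m$ there, and this leads to one chain of inequalities which settles size and location together. Neither a modulus of continuity nor the finiteness of the number of jumps is used.

The argument also shows that the original statement overlooks one case. At an atom of $\mu$ the estimate sees the value of $m$ as well as its one-sided limits, and this can change the limit of the estimate (Remark 1). We therefore determine the limit for every design and read off the consistency theorem.

Several ingredients are borrowed. The treatment of large responses in Lemma 1 and the covering by intervals of positive mass in Lemma 2 come from Kohler and Krzyżak (2013). Fixing the design and taking a union bound over the possible neighborhoods is familiar from nearest neighbor regression (cf., e.g., Kpotufe (2011) or Jiang (2019)). The final step is the usual argument for the convergence of optimizers under epi-convergence (cf., e.g., Hess (1996)). No result of these papers is assumed.

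### 1.1 Notation

We write $I_A$ for the indicator of $A$, $\log_+t=\log\max\{t,1\}$, and $\mu_n(A)=\frac1n\sum_{i=1}^nI_A(X_i)$. A supremum over $J$ extends over all intervals of the real line, including single points. An atom is a point $z$ with $\mu(\{z\})>0$.

### 1.2 Outline

Section 2 recalls the estimate. Section 3 states the result and explains the role of atoms. Section 4 contains the proofs.

## 2 Definition of the estimate

Let $n\ge2$ and $h_n>0$. Following Kohler and Krzyżak (2013), put

$$h_n(x)=\inf\left\{h\ge h_n\;:\;\min\{\mu_n([x-h,x)),\,\mu_n((x,x+h])\}\ge 1/\log n\right\},$$

with $\inf\emptyset=\infty$. The set $A_n=\{x:h_n(x)<\infty\}$ consists of the points which have empirical mass at least $1/\log n$ strictly on each side. For $x\in A_n$ define the windows

$$J_n^-(x)=[x-h_n(x),x),\qquad J_n^+(x)=(x,x+h_n(x)].$$

The infimum is attained by right continuity in $h$, so

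$$\mu_n(J_n^\pm(x))\ge1/\log n. \tag{1}$$

Let $m_n^\pm(x)$ be the average of those $Y_i$, $i\le n$, for which $X_i\in J_n^\pm(x)$, and set

$$\Delta_n(x)=|m_n^+(x)-m_n^-(x)|.$$

(The kernel formulas of Kohler and Krzyżak interchange the labels $+$ and $-$, which does not affect $\Delta_n$.) The function $\Delta_n$ takes finitely many values. Let $\hat z_n$ be any of its maximizers on $A_n$, and let $\hat\Delta_n=\Delta_n(\hat z_n)$. If $A_n$ is empty, which almost surely happens only finitely often, the estimates may be defined arbitrarily.

## 3 Main result

For $z\in[a,b]$ let $V(z)$ be the set consisting of

$$m^-(z)\ \text{ if } z>a,\qquad m^+(z)\ \text{ if } z<b,\qquad m(z)\ \text{ if } z \text{ is an atom},$$

and put

$$D(z)=\max V(z)-\min V(z).$$

With the convention $\Delta(a)=\Delta(b)=0$ we have $D(z)\ge\Delta(z)$. Call $z$ *exceptional* if $D(z)>\Delta(z)$. An exceptional point is either an interior atom at which $m(z)$ lies outside the closed interval between $m^-(z)$ and $m^+(z)$, or an atom at $a$ or $b$ at which $m$ differs from its limit from inside. In particular, $D(z)=\Delta(z)$ for all $z$ if no discontinuity of $m$ is an atom.

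**Theorem 1** *Suppose that $\mu$ has support $[a,b]$, that $m$ has finite one-sided limits on $[a,b]$, that $h_n>0$ tends to zero, and that*

$$\mathbf{E}\{|Y|\log_+|Y|\}<\infty. \tag{2}$$

*Then $D$ attains its supremum $D^*$ on $[a,b]$, and with probability one:*

**a)** *$\hat\Delta_n\to D^*$ as $n\to\infty$.*

**b)** *Every accumulation point $z$ of $(\hat z_n)_n$ satisfies $D(z)=D^*$.*

Kohler and Krzyżak assume that $|m(x)-m(y)|\le L(|x-y|)$ whenever $[x,y]$ avoids a fixed finite set, where $L(h)\to0$ as $h\to0$. By the Cauchy criterion this gives finite one-sided limits. Their other hypotheses are those above, so Theorem 1 covers every distribution and every bandwidth sequence which they admit. Their theorem takes the following form.

**Corollary 1** *Under the assumptions of Theorem 1, suppose that there is no exceptional point. Then:*

**a)** *$\hat\Delta_n\to\Delta$ a.s.*

**b)** *If $z^*$ is unique, then $\hat z_n\to z^*$ a.s.*

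*If exceptional points are allowed, a) holds if and only if $D(z)\le\Delta$ for all of them, and b) holds whenever $D(z)<D(z^*)$ for all exceptional $z\ne z^*$.*

**Remark 1.** The conditions on exceptional points are missing from the original statement, and they cannot be dropped. Let $X$ be $0$ with probability $1/2$ and uniform on $[0,1]$ otherwise, and let

$$Y=m(X),\qquad m=2\cdot I_{(0,\infty)}+I_{(1/2,\infty)}.$$

All hypotheses of Kohler and Krzyżak hold, $\Delta=1$, and $z^*=1/2$ is unique. For large $n$, any $x$ strictly between $0$ and the smallest positive design point belongs to $A_n$. All responses in its left window equal $0$, and all those in its right window are at least $2$. Hence $\hat\Delta_n\ge2$. In fact $\hat\Delta_n\to2$ and $\hat z_n\to0$ a.s. by Theorem 1. The step of the original proof which fails here is the upper bound $3L(h_n(x))+\Delta$ in its Lemma 4.

The same limits arise from an interior atom: replace $[0,1]$ by $[-1,1]$ and take $m=2\cdot I_{\{0\}}+I_{(1/2,\infty)}$. The strict inequality in the condition for b) cannot be relaxed either. If the factor $2$ in the first example is replaced by $1$, then $D(0)=D(z^*)$, and for large $n$ the points $x$ above are valid choices of $\hat z_n$.

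**Remark 2.** If there is no exceptional point and $z^*$ is not unique, Theorem 1 b) and compactness show that the distance from $\hat z_n$ to $\{z:\Delta(z)=\Delta\}$ tends to zero a.s. This recovers the remark which follows the original theorem.

## 4 Proofs

We use the strong law of large numbers, the Borel–Cantelli lemma, the Glivenko–Cantelli theorem and the following inequality of Hoeffding (1963). If $Z_1,\dots,Z_k$ are independent and $|Z_i|\le B$, then for $t>0$

$$\mathbf{P}\left\{\Big|\sum_{i=1}^k(Z_i-\mathbf{E}Z_i)\Big|>t\right\}\le2\exp\left(-\frac{t^2}{2kB^2}\right).$$

The assumptions of Theorem 1 are in force throughout.

**Lemma 1** *With probability one,*

$$R_n:=\frac{\log n}{n}\,\sup_J\Big|\sum_{i\le n:\,X_i\in J}(Y_i-m(X_i))\Big|\to0.$$

**Proof.** Put $U_{n,i}=Y_i\,I_{\{|Y_i|\le n^{1/4}\}}$ and condition on $X_1,\dots,X_n$. The $U_{n,i}$ are then independent with means $\mathbf{E}\{U_{n,i}|X_i\}$. There are at most $n^2$ nonempty sets $\{i\le n:X_i\in J\}$, since each is determined by its smallest and its largest design point. Applying Hoeffding's inequality to each set and integrating over the design gives

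$$\mathbf{P}\left\{\sup_J\Big|\sum_{i\le n:\,X_i\in J}(U_{n,i}-\mathbf{E}\{U_{n,i}|X_i\})\Big|>n^{7/8}\right\}\le2n^2e^{-n^{1/4}/2}.$$

These bounds are summable, so almost surely the supremum is at most $n^{7/8}$ for all large $n$.

Now fix $c\in\mathbb{N}$ and put $W_i=|Y_i|\log_+|Y_i|\cdot I_{\{|Y_i|>c\}}$. For $n\ge c^4$ we have $|Y_i-U_{n,i}|\log n\le4W_i$, and therefore also

$$|m(X_i)-\mathbf{E}\{U_{n,i}|X_i\}|\log n\le4\,\mathbf{E}\{W_i|X_i\}\quad a.s.$$

Thus, almost surely, for all large $n$

$$R_n\le\frac{\log n}{n^{1/8}}+\frac4n\sum_{i=1}^n\big(W_i+\mathbf{E}\{W_i|X_i\}\big).$$

By the strong law of large numbers the right-hand side converges a.s. to $8\,\mathbf{E}W_1$. By (2) this limit tends to zero as $c\to\infty$. □

From now on we fix an outcome for which

$$R_n\to0,\qquad\sup_J|\mu_n(J)-\mu(J)|\to0, \tag{3}$$

$$X_i\in[a,b]\quad\text{and}\quad m(X_i)\in V(X_i)\quad\text{for all } i. \tag{4}$$

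Almost every outcome satisfies (3), by Lemma 1 and the Glivenko–Cantelli theorem. The same is true of (4): if $m(z)\notin V(z)$, then $z$ is a discontinuity of $m$ with $\mu(\{z\})=0$, and a function with one-sided limits has at most countably many discontinuities.

By (3), any fixed interval of positive $\mu$-measure eventually has empirical mass at least $1/\log n$. In particular, each $z\in(a,b)$ eventually belongs to $A_n$. By (4), $A_n\subseteq(a,b)$.

**Lemma 2** *We have $\sup_{x\in A_n}h_n(x)\to0$.*

**Proof.** Cut $[a,b]$ into $k$ intervals of length $\delta=(b-a)/k$. Each has positive $\mu$-measure. So for large $n$ each has empirical mass at least $1/\log n$, and $h_n\le2\delta$. For $x\in A_n$, the interval $(x,x+2\delta]$ contains either one of these $k$ intervals or all design points to the right of $x$. In both cases its empirical mass is at least $1/\log n$. The same holds for $[x-2\delta,x)$, so $h_n(x)\le2\delta$. Since $k$ is arbitrary, the lemma follows. □

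**Proof of Theorem 1.** Let $\bar m_n^\pm(x)$ be the average of those $m(X_i)$, $i\le n$, for which $X_i\in J_n^\pm(x)$. By (1), $|m_n^\pm(x)-\bar m_n^\pm(x)|\le R_n$, and hence

$$\Delta_n(x)=|\bar m_n^+(x)-\bar m_n^-(x)|+o(1)\quad\text{uniformly in } x\in A_n. \tag{5}$$

*In the first step* we show that if $\hat z_{n_k}\to z$, then

$$\limsup_{k\to\infty}\hat\Delta_{n_k}\le D(z). \tag{6}$$

Let $\epsilon>0$. By (4) and the definition of one-sided limits, all $X_i$ in some neighborhood of $z$ satisfy

$$\min V(z)-\epsilon\le m(X_i)\le\max V(z)+\epsilon.$$

By Lemma 2, both windows of $\hat z_{n_k}$ eventually lie in this neighborhood. The two averages $\bar m_{n_k}^\pm(\hat z_{n_k})$ then obey the same bounds, so they differ by at most $D(z)+2\epsilon$. Now (5) gives (6).

*In the second step* we show that for every $z\in[a,b]$

$$\liminf_{n\to\infty}\hat\Delta_n\ge D(z). \tag{7}$$

By (5) it is enough to find, for any two distinct elements of $V(z)$, points $x_n\in A_n$ at which the two averages $\bar m_n^\pm(x_n)$ converge to these elements. There are at most three pairs.

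- *The pair $m^-(z),m^+(z)$, where $a<z<b$.* Take $x_n=z$. By Lemma 2, $\bar m_n^\pm(z)\to m^\pm(z)$.

- *The pair $m(z),m^+(z)$, where $z<b$ is an atom.* Take $x_n=z+h_n$. Eventually $x_n$ lies between the sets $\{z\}$ and $((z+b)/2,b]$, which have positive measure, so $x_n\in A_n$ for large $n$. By Lemma 2 both windows shrink to $z$. The right window lies to the right of $z$, so $\bar m_n^+(x_n)\to m^+(z)$. The left window contains $z$ because $h_n(x_n)\ge h_n$, and thus (3) gives $\mu_n(\{z\})/\mu_n(J_n^-(x_n))\to1$. Since $m$ is bounded near $z$ in $[a,b]$, it follows that $\bar m_n^-(x_n)\to m(z)$.

- *The pair $m^-(z),m(z)$, where $z>a$ is an atom.* Take $x_n=z-h_n$ and argue symmetrically.

This proves (7).

*In the third step* we combine the two bounds. Whenever $\hat z_{n_k}\to z$, they give

$$D^*\le\liminf_{k\to\infty}\hat\Delta_{n_k}\le\limsup_{k\to\infty}\hat\Delta_{n_k}\le D(z)\le D^*,$$

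so equality holds throughout. This proves b). By compactness of $[a,b]$, every subsequence of $(\hat z_n)_n$ has a convergent subsequence. Hence $D^*$ is attained, and every subsequence of $(\hat\Delta_n)_n$ has a subsequence converging to $D^*$. This proves a). □

**Proof of Corollary 1.** We have $D(z)\ge\Delta(z)$, with equality unless $z$ is exceptional. So $D^*=\Delta$ if and only if $D(z)\le\Delta$ for all exceptional $z$, and the claims about a) follow from Theorem 1 a).

If $z^*$ is unique, then $\Delta>0$, and every non-exceptional $z\in[a,b]\setminus\{z^*\}$ satisfies $D(z)=\Delta(z)<\Delta\le D(z^*)$. Under the condition for b), $z^*$ is therefore the only maximizer of $D$. By Theorem 1 b) it is almost surely the only accumulation point of the bounded sequence $(\hat z_n)_n$. □
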